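\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{How Many Dependent Tests Can Be Combined?\\ A Cube-Root Threshold for Bootstrap Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bootstrap calibration of a monotone combination of $k$ dependent $p$-values computed from $n$ observations. Yu et al.\ (2024) justified this procedure for fixed $k$ and a smooth combining function, assuming that the bootstrap recovers the joint law of the $p$-values. For two-sided tests based on asymptotically linear statistics, we prove a finite-sample error bound that holds for all monotone combining functions at once and places no restriction on the correlation matrix. For the parametric bootstrap of score tests in logistic regression, with a fixed number of covariates and a bounded standardized design, the error is $O\{(k^3\log^3n/n)^{1/4}+1/B\}$ with $B$ resamples. Thus $k=o(n^{1/3}/\log n)$ arbitrarily dependent tests can be combined by any monotone rule. The exponent $1/3$ is optimal. Whenever $k/n^{1/3}\to\infty$, there are bounded designs and smooth monotone rules for which no estimator of the null distribution is locally uniformly consistent, and the type-I error of the bootstrap test can be close to one.
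\end{abstract}

\noindent\textbf{Key Words:} Arbitrary dependence; Bootstrap; Combination of $p$-values; Growing dimension; Score tests.

\section{Introduction}

Sequencing studies of the microbiome measure many taxa on the same subjects. Each taxon or lineage supplies a test of association with the outcome, and these tests have to be merged into one decision. Their dependence is unknown and often degenerate, because relative abundances sum to one and the abundance of a lineage is the sum over its members.

Building on the work of Xie et al.\ (2011) for independent studies, Yu et al.\ (2024) proposed to apply a monotone function $g_c$ to the $p$-values and to calibrate the result by the bootstrap. Their Theorem~1 states that the combined $p$-value is asymptotically uniform. It treats a fixed number $k$ of tests and one smooth $g_c$, and it gives no rate. It also takes as a hypothesis that the bootstrap reproduces the joint law of the $p$-values. This leaves open how many tests can be combined if the user is to keep a free choice of $g_c$.

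Results that allow $k$ to grow mostly concern particular rules. Vovk and Wang (2020) calibrated generalized means against the worst dependence, which is conservative in general. The Cauchy and harmonic mean approximations (Liu and Xie, 2020; Wilson, 2019) were extended by Yang and Xue (2026) to many approximate $p$-values, for a vanishing level and under pairwise tail conditions. Limit theorems over rectangles (Chernozhukov et al., 2017, 2026) cover the minimum $p$-value for very large $k$. Those over convex sets (Bentkus, 2003; Ling, 2026; Zhilova, 2026) cover convex acceptance regions, under moment conditions on the whitened observations. For two-sided tests, however, the acceptance regions of the Stouffer, double exponential and Cauchy rules contain every coordinate hyperplane, so they are not convex. Couplings such as those of Cattaneo et al.\ (2026) apply to arbitrary regions, but they yield a level only after the probability near the boundary of the region has been bounded.

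In this paper we determine the admissible number of tests up to a logarithmic factor. There are three contributions.

\emph{First}, we prove a finite-sample version of the theorem of Yu et al.\ (2024) for two-sided, asymptotically linear tests (Theorem~\ref{thm:main}). It allows $k$ to grow and is uniform over all monotone $g_c$, continuous or not. The data may be discrete and the covariance matrix may be singular.

\emph{Second}, for score tests with a dichotomous phenotype we prove the consistency of the parametric bootstrap instead of assuming it (Theorem~\ref{thm:logit}). The tested features enter the bound only through their number and their largest standardized entry. No condition links different features.

\emph{Third}, we show that the exponent in the resulting range $k=o(n^{1/3}/\log n)$ cannot be increased, for this or any other estimator of the null distribution (Theorem~\ref{thm:lower}).

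Section~\ref{sec:method} presents the general theorem, and Section~\ref{sec:app} applies it to association tests. Section~\ref{sec:sharp} establishes sharpness, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Revisiting the Dependent Combination Framework}

Let $T=(T_1,\dots,T_k)^\top$ be test statistics computed from a sample of size $n\ge3$. Their two-sided $p$-values are $p_j=h_j(|T_j|)$, where $h_j:[0,\infty)\to(0,1]$ is a fixed, strictly decreasing function, such as $h_j(x)=2\Phi(-x)$.

Let $\mathcal G$ be the class of Borel functions $g_c:(0,1]^k\to(-\infty,\infty]$ that are nondecreasing in each coordinate. We call $g_c$ \emph{strict} if $g_c(u)<g_c(v)$ whenever $u_j<v_j$ for all $j$. The Fisher, Stouffer, double exponential, minimum and Cauchy rules are strict members of $\mathcal G$. So are the harmonic mean and Pareto rules, after a change of sign.

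Write $\PP$ for the null probability and $\PP^*$ for the bootstrap probability given the data. Let $T^*$ and $p^*$ be the bootstrap versions of $T$ and $p=(p_1,\dots,p_k)$, and put
\[
\widetilde G_c(s)=\PP\{g_c(p)\le s\},\qquad \widetilde G_c^*(s)=\PP^*\{g_c(p^*)\le s\}.
\]
From conditionally independent copies $p^1,\dots,p^B$ of $p^*$, Algorithm~1 of Yu et al.\ (2024) returns
\[
\widetilde p_c^B=\frac1B\sum_{l=1}^B\mathbf 1\{g_c(p^l)\le g_c(p)\}.
\]
We analyze this quantity without modification.

\subsection{A Finite-Sample Guarantee for All Monotone Combinations}

We say that $T$ is \emph{$(a,r,\eta)$-linear} if there are independent centered random vectors $\xi_1,\dots,\xi_n$, with sum $S$, such that
\[
\|\xi_i\|_\infty\le a,\qquad \min_j\operatorname{Var}(S_j)\ge\tfrac12,\qquad \PP(\|T-S\|_\infty>r)\le\eta .
\]
In regular problems $a$ and $r$ are of order $n^{-1/2}$, up to logarithms. For $\mathcal I\subseteq\{1,\dots,n\}$, let $S_{\mathcal I}=\sum_{i\in\mathcal I}\xi_i$. We use two conditions.

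\begin{itemize}
\item[(C1)] $T$ is $(a,r,\eta)$-linear. We write $\Sigma=\Cov(S)$.
\item[(C2)] The following holds for all data in an event $\mathcal E$ of probability at least $1-\eta$. Under $\PP^*$, the vector $T^*$ is $(a,r,\eta)$-linear, with partial sums $S^*_{\mathcal I}$. For every $\mathcal I$, the null law of $S_{\mathcal I}$ and the bootstrap law of $S^*_{\mathcal I}$ have a coupling with
\begin{equation}\label{eq:couple}
\E\,(S_{\mathcal I}-S^*_{\mathcal I})^\top(\Sigma+ka^2I)^{-1}(S_{\mathcal I}-S^*_{\mathcal I})\le\Delta^2 .
\end{equation}
\end{itemize}

Condition (C2) asks only for closeness in mean square and does not involve $g_c$. For a parametric bootstrap it can be checked one observation at a time.

\begin{theorem}\label{thm:main}
Assume (C1) and (C2), and let
\begin{equation}\label{eq:eps}
\eps=k^{3/4}\bigl(r+a\log^{3/2}n\bigr)^{1/2}.
\end{equation}
There is an absolute constant $C$ such that, on $\mathcal E$,
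\begin{equation}\label{eq:unif}
\sup_{g_c\in\mathcal G}\ \sup_s\,|\widetilde G_c^*(s)-\widetilde G_c(s)|\le C(\eps+\Delta+\eta).
\end{equation}
For every $g_c\in\mathcal G$, $B\ge1$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:size}
\PP(\widetilde p_c^B\le\alpha)-\alpha\le C(\eps+\Delta+\eta)+\frac1{B+1}.
\end{equation}
If $g_c$ is strict, the same bound holds for $|\PP(\widetilde p_c^B\le\alpha)-\alpha|$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Some form of strictness is needed for the last statement, as a constant $g_c$ shows. The theorem is not limited to parametric resampling.

\begin{corollary}\label{cor:efron}
Let $D_1,\dots,D_n\in\R^k$ be i.i.d.\ and centered, with unit variances and covariance matrix $\Sigma$. Suppose that $\|D_i\|_\infty\le b$ and $D_i^\top\Sigma^+D_i\le M^2$, where $\Sigma^+$ is the pseudoinverse. Let $T$ be the vector of studentized means and $T^*$ its recentered version under Efron's bootstrap. If $b^2k^3\log^3n+M^2k\log^2n=o(n)$ and $B\to\infty$, then $\PP(\widetilde p_c^B\le\alpha)-\alpha\to0$, uniformly over $\alpha\in(0,1)$ and strict $g_c\in\mathcal G$.
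\end{corollary}

\subsection{Handling Arbitrary Dependence}

A monotone rule can be very sensitive to statistics that are close to zero. We therefore approximate each $|T_j|$ to a small \emph{relative} error. Relative errors of size $o(k^{-1/2})$ are harmless. By monotonicity they are dominated by a common dilation, and such a dilation hardly changes a $k$-dimensional Gaussian law in total variation.

To obtain relative errors, we observe each coordinate with Gaussian noise of decreasing variance, and stop when the observation is large compared with the noise. The noise levels then depend on the data. We therefore need a comparison of likelihoods that holds at every point, which the following lemma provides. Throughout, $\sigma=(\sigma_1,\dots,\sigma_n)^\top$ is a vector of independent uniform signs.

\begin{lemma}\label{lem:dom}
Let $A$ be a $k\times n$ matrix with $s=\sum_{j=1}^k\max_i|A_{ji}|\le1/12$, and let $Z\sim N(0,I_n)$. Then, for every $y\in\R^k$,
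\[
\E\, e^{-\|A\sigma-y\|^2/2}\le e^{150s^2}\,\E\, e^{-\|AZ-y\|^2/2}.
\]
\end{lemma}

The closest results we know are the fixed-dimensional local limit theorems of Bobkov and Marsiglietti (2019) for smoothed Bernoulli sums, and the density ratio bounds of Bobkov et al.\ (2019) and Bobkov and G\"otze (2024). We borrow the shift of the Fourier contour from the latter line of work, and a positive-definiteness argument from Banaszczyk (1993). What matters here is that the constant depends on neither $k$, $n$ nor the spectrum of $AA^\top$.

\section{An Application to Microbiome Association Tests}\label{sec:app}

\subsection{Problem Setup}

Let $X$ be a fixed $n\times q$ covariate matrix of rank $q\ge1$, with rows $x_i^\top$. Let $O$ be a fixed $n\times k$ matrix of features, such as relative abundances of taxa and lineages, with no column in the span of $X$. For a continuous phenotype with Gaussian errors, the studentized scores are pivotal. The parametric bootstrap then reproduces their null law for every $k$; see Dufour (2006) for such Monte Carlo tests. We therefore consider a dichotomous phenotype.

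Under the null hypothesis, the $Y_i$ are independent Bernoulli variables with means $\mu_i(\theta_0)$, where $\mu_i(\theta)=(1+e^{-x_i^\top\theta})^{-1}$. Put $w_i=\mu_i(1-\mu_i)$, and let $\widehat\theta$ be the null maximum likelihood estimator. The score tests are
\[
T_j=\frac{\sum_iO_{ij}\{Y_i-\mu_i(\widehat\theta)\}}{V_j(\widehat\theta)^{1/2}},\qquad
V_j(\theta)=\min_{v\in\R^q}\sum_iw_i(\theta)(O_{ij}-x_i^\top v)^2,
\]
with $p_j=2\Phi(-|T_j|)$. As in Algorithm~2 of Yu et al.\ (2024), bootstrap responses are drawn from the fitted null model and the tests are recomputed. Any convention may be used when an estimator does not exist.

We assume that, for a constant $K$,
\begin{equation}\label{eq:design}
\max_i x_i^\top(X^\top X)^{-1}x_i\le Kq/n,\qquad \max_i|x_i^\top\theta_0|\le K .
\end{equation}
Let $c_{ij}$ be the $i$th residual of the regression that defines $V_j(\theta_0)$, divided by $V_j(\theta_0)^{1/2}$. Put $b=\sqrt n\max_{i,j}|c_{ij}|$. This quantity is computed from one feature at a time, so it does not restrict the dependence among the tests.

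\subsection{Validity of the Dependence-Adjusted Combined Test}

\begin{theorem}\label{thm:logit}
Assume \eqref{eq:design}, and let $\eps_n=(b^2q^2k^3\log^3n/n)^{1/4}$. There is a constant $C_K$, depending only on $K$, such that for all $g_c\in\mathcal G$, $B\ge1$ and $\alpha\in(0,1)$,
\[
\PP(\widetilde p_c^B\le\alpha)-\alpha\le C_K\eps_n+\frac1{B+1}.
\]
For strict $g_c$ the bound holds in absolute value. Moreover, with probability at least $1-1/n$, the left side of \eqref{eq:unif} is at most $C_K\eps_n$.
\end{theorem}

The proof is in Appendix~\ref{app:logit}. For bounded $b$ and $q$, the error tends to zero when $k=o(n^{1/3}/\log n)$ and $B\to\infty$.

Compositions of monotone maps are monotone, so the theorem also covers combinations made in several stages. One may first form any number of Simes statistics, higher criticism statistics and nonnegatively weighted sums of the $T_j^2$. These can be converted into $p$-values by fixed monotone maps and combined again, with the same bound.

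\section{Sharpness of the Cube-Root Threshold}\label{sec:sharp}

\begin{theorem}\label{thm:lower}
Fix $q\ge1$. Let $X$ consist of the indicators of $q$ strata whose sizes differ by at most one, and let $\theta_0=0$. Suppose that $k/n^{1/3}\to\infty$. Then there are feature matrices with $b\le C\sqrt q$, and infinitely differentiable strict functions $g_c\in\mathcal G$, with the following properties.
\begin{itemize}
\item[(i)] As $n,B\to\infty$,
\[
\widetilde p_c^B\ \xrightarrow{\mathcal L}\ \PP\bigl(\|Z_1+Z_2\|\le\|Z_1\|\ \big|\ Z_1\bigr),
\]
where $Z_1,Z_2$ are independent $N(0,I_q)$ vectors. The limit never exceeds $1/2$, and $\liminf\PP(\widetilde p_c^B\le\alpha)\ge1-6/(q\alpha)$.
\item[(ii)] No estimator of $\widetilde G_c$ is consistent in the supremum norm both at $\theta=0$ and along $\theta_n=n^{-1/2}(1,\dots,1)^\top$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Plug-in $p$-values are known to be nonuniform when the law of the statistic changes with the nuisance parameter on the scale $n^{-1/2}$ (Robins et al., 2000). Score statistics are built to remove this effect, but they can lie near a lattice whose offset depends on $\widehat\theta$. We construct a monotone function of slightly more than $n^{1/3}$ two-sided $p$-values that recovers this offset.

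The restriction to two-sided tests in Theorem~\ref{thm:logit} is also necessary. With one-sided $p$-values and $q=1$, the same failure occurs already for $k=2$; see the end of Appendix~\ref{app:lower}.

\section{Conclusion and Discussions}\label{sec:concl}

The parametric bootstrap calibrates every monotone combination of $o(n^{1/3}/\log n)$ two-sided score tests in a regular logistic model, whatever their dependence. It can fail as soon as $k/n^{1/3}\to\infty$. A factor $\log n$ separates the two statements, and we do not claim that the power $1/4$ in $\eps_n$ or the dependence on $q$ is optimal.

Theorem~\ref{thm:main} uses asymptotic linearity, whereas the fixed-$k$ statement of Yu et al.\ (2024) admits any tests for which bootstrap consistency is granted. Theorem~\ref{thm:lower} concerns the full class $\mathcal G$ and methods that estimate $\widetilde G_c$. Particular rules, such as the minimum, tolerate many more tests. Conditional methods, such as permutation within strata or the sampler of Barber and Janson (2022), do not estimate $\widetilde G_c$ and are not subject to this lower bound.

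\appendix

\section{Comparison Inequalities}

Absolute values of vectors, inequalities between vectors, and addition of a scalar to a vector are understood coordinatewise. Let $\mathcal F$ be the class of coordinatewise nondecreasing Borel functions $f:\R^k\to[0,1]$. The letter $C$ denotes absolute constants unless stated otherwise.

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Let $A_1,\dots,A_n$ be the columns of $A$. Put $\beta_j=\max_i|A_{ji}|$ and $u(\varphi)=\sin^2(4\varphi)/32$.

\emph{Step 1: a scalar inequality.} We claim that, for real $x$ and $\varphi$,
\begin{equation}\label{eq:cosh}
|\cosh(x+\mathrm i\varphi)|\le e^{x^2/2-u(\varphi)} .
\end{equation}
Put $z=\sin^2\varphi$ and $\tau=\tanh^2x$. We have $x^2-2\log\cosh x\ge\tau^2/6$, by differentiation and the bound $x-\tanh x\ge(\tanh^3x)/3$ for $x\ge0$. Hence
\[
|\cosh(x+\mathrm i\varphi)|^2=\{1-z(1-\tau)\}\cosh^2x\le\exp\bigl[x^2-\{\tau^2/6+z(1-\tau)\}\bigr].
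\]
Note that $2u(\varphi)=z(1-z)(1-2z)^2\le1/16$. If $z\le1/3$, the last expression in braces is at least $z-3z^2/2\ge z(1-2z)\ge2u(\varphi)$. If $z\ge1/3$, it is at least $\{1+(1-\tau)^2\}/6\ge2u(\varphi)$. This proves \eqref{eq:cosh}.

\emph{Step 2: removing $y$.} Let $w\sim N(0,I_k)$ and $v=(I+AA^\top)^{-1}y$. For $x\in\R^k$,
\[
e^{-\|x\|^2/2}=e^{\|v\|^2/2+v^\top x}\,\E\, e^{\mathrm iw^\top(x+v)} .
\]
Take $x=A\sigma-y$, average over $\sigma$, and apply \eqref{eq:cosh} to each factor $\cosh(A_i^\top v+\mathrm iA_i^\top w)$. With $\Psi(w)=\exp\{-\sum_iu(A_i^\top w)\}$, this gives
\[
\E\, e^{-\|A\sigma-y\|^2/2}\le e^{-v^\top y/2}\,\E\Psi(w).
\]
A Gaussian integral gives $\E\, e^{-\|AZ-y\|^2/2}=e^{-v^\top y/2}\,\E\, e^{-\|A^\top w\|^2/2}$. It remains to show that
\begin{equation}\label{eq:psi}
\E\Psi(w)\le e^{150s^2}\,\E\, e^{-\|A^\top w\|^2/2}.
\end{equation}

\emph{Step 3: localization.} Let $\nu$ be the probability measure with density proportional to $\Psi(w)e^{-\|w\|^2/2}$. Since $u(\varphi)=(1-\cos8\varphi)/64$, the function $\Psi$ is the characteristic function of a symmetric compound Poisson vector $\zeta$. Therefore
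\[
\E_\nu w_j^2=\frac{\E\{(1-\zeta_j^2)e^{-\|\zeta\|^2/2}\}}{\E\, e^{-\|\zeta\|^2/2}}\le1 .
\]
By Minkowski's inequality, $\E_\nu\max_i(A_i^\top w)^2\le\E_\nu(\sum_j\beta_j|w_j|)^2\le s^2$. Thus the set $\mathcal K=\{w:\max_i|A_i^\top w|\le\pi/24\}$ satisfies $\nu(\mathcal K^c)\le59s^2\le1/2$, and
\begin{equation}\label{eq:loc}
\E\Psi(w)\le e^{118s^2}\,\E\{\Psi(w)\mathbf 1_{\mathcal K}(w)\}.
\end{equation}

For $|\varphi|\le\pi/24$ we have $u''(\varphi)=\cos8\varphi\ge1/2$. So $\nu(\cdot\mid\mathcal K)$ has an even log-concave density with respect to $N\{0,(I+AA^\top/2)^{-1}\}$. By Brascamp and Lieb (1976, Theorem~5.1), reweighting a Gaussian law by a log-concave function does not increase the centered absolute moments of order at least one of a linear form. With $H_i=A_i^\top(I+AA^\top)^{-1}A_i$, it follows that
\[
\E_\nu\{(A_i^\top w)^4\mid\mathcal K\}\le3(2H_i)^2 .
\]
Also $\varphi^2/2-u(\varphi)\le8\varphi^4/3$. Jensen's inequality under $\nu(\cdot\mid\mathcal K)$ now yields
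\begin{equation}\label{eq:jensen}
\E\, e^{-\|A^\top w\|^2/2}\ge\E\{\Psi(w)\mathbf 1_{\mathcal K}(w)\}\exp\Bigl(-32\sum_iH_i^2\Bigr).
\end{equation}

\emph{Step 4: the sum of the $H_i^2$.} Order the rows so that $\beta_1\le\dots\le\beta_k$. Write $I+AA^\top=LL^\top$ with $L$ lower triangular, and put $F=L^{-1}A$. Then $H_i=\sum_jF_{ji}^2$. Since $FF^\top\preceq I$, we have $\sum_iF_{ji}^2\le1$ for every $j$. Each leading principal block of $LL^\top$ dominates the identity, so triangularity gives $\sum_{l\le j}F_{li}^2\le\sum_{l\le j}\beta_l^2$. Consequently
\[
\sum_iH_i^2=\sum_j\sum_iF_{ji}^2\Bigl(\sum_{l\le j}F_{li}^2+\sum_{l<j}F_{li}^2\Bigr)
\le\sum_j\Bigl(\beta_j^2+2\sum_{l<j}\beta_l^2\Bigr)\le s^2 ,
\]
where the last step uses $\beta_l^2\le\beta_l\beta_j$. Together with \eqref{eq:loc} and \eqref{eq:jensen}, this proves \eqref{eq:psi}.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $d_1,\dots,d_n\in\R^k$ satisfy $\|d_i\|_\infty\le a$, and suppose that $\Gamma=\sum_id_id_i^\top$ has diagonal entries at least $1/32$. Put $R=\sum_i\sigma_id_i$. For $\lambda>0$, let $\|v\|_*^2=v^\top(\Gamma+\lambda I)^{-1}v$. Then, for $m,e\in\R^k$, $r\ge0$, $0<t\le1/4$ and $f\in\mathcal F$,
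\begin{multline*}
\E f(|m+R|+r)-\E f(|m+e+R|-r)\\
\le C\Bigl\{\frac kt\bigl(r+a\log^{3/2}n\bigr)+t\sqrt k+\bigl(t+\sqrt{k\lambda}\bigr)\|m\|_*+\Bigl(1+\frac{\sqrt{k\lambda}}t\Bigr)\|e\|_*\Bigr\}.
\end{multline*}
\end{lemma}

\begin{proof}
Let $G\sim N(0,\Gamma)$, $\omega=(2\log n)^{1/2}$ and $\Lambda=3\omega/t$. Let $J$ be the least nonnegative integer with $2^{-J}\le a$. Since $na^2\ge1/32$, we have $J\le C\log n$.

\emph{Step 1: sequential measurement.} Given $z\in\R^k$, observe for each $j$ the values
\[
y_{jl}=z_j+2^{-l}\zeta_{jl},\qquad l=0,1,\dots,
\]
where the $\zeta_{jl}$ are independent standard normal variables. Stop at the first $l$ with $|y_{jl}|\ge\Lambda2^{-l}$, or at $l=J$ if this has not happened earlier. Call the stopping level $l_j$ and the last observation $y_j$. The \emph{record} consists of all the observed values.

Except on an event of probability at most $2k(J+1)/n\le Cka\log n$, all the $|\zeta_{jl}|$ are at most $\omega$. In that case $|y-z|\le(t/3)|y|+a\omega$, so
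\begin{equation}\label{eq:rel}
(1-t/3)|y|-a\omega\le|z|\le(1+t/3)|y|+a\omega .
\end{equation}
The stopping rule depends only on the observations. As usual in sequential analysis, the density of the record given $z$ is therefore a product of normal densities. It has the form
\[
c\exp\Bigl\{-\frac12\sum_j\pi_j(z_j-\bar y_j)^2\Bigr\},\qquad \pi_j=\sum_{l\le l_j}4^l,
\]
where $c$, $\pi_j$ and $\bar y_j$ depend on the record but not on $z$.

\emph{Step 2: Gaussian replacement.} Fix $x\in\R^k$. Let $P_R$ and $P_G$ be the laws of the record when $z=x+R$ and $z=x+G$. For each record, put $s=a\sum_j\pi_j^{1/2}$ and apply Lemma~\ref{lem:dom} with $A_{ji}=\pi_j^{1/2}d_{ij}$. This gives $dP_R/dP_G\le e^{150s^2}$ whenever $s\le1/12$. Hence
\[
d_{\rm TV}(P_R,P_G)=\E_R(1-dP_G/dP_R)_+\le\E_R\min(1,150s^2)\le13\,\E_Rs .
\]

For $1\le l\le J$, the event $l_j\ge l$ requires $|y_{j,l-1}|<\Lambda2^{1-l}$. Apply the univariate Berry--Esseen theorem to $R_j$, conditionally on the noise. It gives $P_R(l_j\ge l)\le C(\Lambda2^{-l}+a)$. Now $\pi_j^{1/2}\le\sum_{l\le l_j}2^l$, and $a2^l\le2$ for $1\le l\le J$. Therefore $\E_Rs\le Cka\Lambda\log n$.

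Put $r'=r+3a\omega$ and $\delta_1=Ckat^{-1}\log^{3/2}n$. Apply \eqref{eq:rel} with $z=x+R$, change the law of $y$ from $P_R$ to $P_G$, and apply \eqref{eq:rel} with $z=x+G$. Since $(1+t/3)/(1-t/3)\le1+t$ and its reciprocal is at least $1-t$, we obtain
\begin{equation}\label{eq:replace}
\begin{aligned}
\E f(|x+R|+r)&\le\E f\{(1+t)|x+G|+r'\}+\delta_1,\\
\E f(|x+R|-r)&\ge\E f\{(1-t)|x+G|-r'\}-\delta_1 .
\end{aligned}
\end{equation}

\emph{Step 3: dilation.} For $v\in\R^k$, let $v^\circ=\lambda(\Gamma+\lambda I)^{-1}v$. Then $\|v^\circ\|_1\le\sqrt{k\lambda}\,\|v\|_*$. Moreover, $v-v^\circ=\Gamma^{1/2}v^\sharp$, where $v^\sharp=\Gamma^{1/2}(\Gamma+\lambda I)^{-1}v$ satisfies $\|v^\sharp\|\le\|v\|_*$. Put $V=m+G$ and
\[
\widetilde V=(1+4t)V-4tm^\circ+e^\circ=m+e+\Gamma^{1/2}(4tm-e)^\sharp+(1+4t)G .
\]
The laws of $\widetilde V$ and $m+e+G$ are the images of $N\{(4tm-e)^\sharp,(1+4t)^2I_k\}$ and $N(0,I_k)$ under the same affine map. By Pinsker's inequality,
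\begin{equation}\label{eq:tv}
d_{\rm TV}(\widetilde V,\,m+e+G)\le C\bigl(t\sqrt k+t\|m\|_*+\|e\|_*\bigr).
\end{equation}

Since $(1-t)(1+4t)\ge1+2t$, we have $(1-t)|\widetilde V|-r'\ge(1+t)|V|+r'$ unless
\[
t|V_j|<2r'+4t|m_j^\circ|+|e_j^\circ|\quad\text{for some }j .
\]
Each $V_j$ has a density bounded by an absolute constant. The exceptional event thus has probability at most
\[
C\bigl\{kr'/t+\sqrt{k\lambda}\,(\|m\|_*+\|e\|_*/t)\bigr\}.
\]
Combine this with \eqref{eq:tv}, the first line of \eqref{eq:replace} at $x=m$, and the second line at $x=m+e$.
\end{proof}

\begin{prop}\label{prop:comp}
Let $(\xi_i)_{i\le n}$ and $(\xi_i')_{i\le n}$ each be a sequence of independent centered vectors, bounded by $a$ in the supremum norm. Suppose that all coordinates of their sums $S$ and $S'$ have variance at least $1/2$. Suppose also that, for every $\mathcal I$, the sums $S_{\mathcal I}$ and $S'_{\mathcal I}$ have a coupling as in \eqref{eq:couple}, with $\Sigma=\Cov(S)$. Then, for $r\ge0$, $f\in\mathcal F$ and $\eps$ as in \eqref{eq:eps},
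\[
\E f(|S|+r)-\E f(|S'|-r)\le C(\eps+\Delta).
\]
The same bound holds with $S$ and $S'$ interchanged.
\end{prop}

\begin{proof}
We may assume that $\eps\le1/4$ and $\Delta\le1/2$. Since $na^2\ge1/2$, we then have $k\le n$ and $1/n\le C\eps$. Put
\[
\lambda=64ka^2\log n\le\tfrac14,\qquad \Omega=\Sigma+\lambda I,\qquad \Omega'=\Cov(S')+\lambda I .
\]
By \eqref{eq:couple} for the full sums, the standard deviations of $v^\top S$ and $v^\top S'$ differ by at most $\Delta(v^\top\Omega v)^{1/2}$. Hence $\Omega/4\preceq\Omega'\preceq4\Omega$. The mean square coupling error is thus at most $4\Delta^2$ in either of the norms defined by $\Omega^{-1}$ and $\Omega'^{-1}$. We use \eqref{eq:couple} only through these symmetric facts, so it suffices to prove the displayed inequality.

Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,n\}$. Consider the hybrid $S''=S'_{\mathcal I}+S_{\mathcal I^c}$, formed with $\mathcal I$ and the two sequences mutually independent.

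We first compare $S$ with $S''$. For $i\notin\mathcal I$, take an independent copy $\widetilde\xi_i$ of $\xi_i$ and put
\[
m_i=(\xi_i+\widetilde\xi_i)/2,\qquad d_i=(\xi_i-\widetilde\xi_i)/2 .
\]
For $i\in\mathcal I$, put $d_i=0$. Given $\mathcal I$, couple $S_{\mathcal I}$ and $S'_{\mathcal I}$ as in \eqref{eq:couple}, independently of these variables. With independent signs $\sigma_i$, let
\[
m=S_{\mathcal I}+\sum_{i\notin\mathcal I}m_i,\qquad e=S'_{\mathcal I}-S_{\mathcal I},\qquad R=\sum_i\sigma_id_i .
\]
For $i\notin\mathcal I$, the vector $m_i+\sigma_id_i$ has the law of $\xi_i$. So $m+R$ has the law of $S$, and $m+e+R$ has the law of $S''$. Also $\Cov(m)\preceq\Sigma$, so
\begin{equation}\label{eq:me}
\E\, m^\top\Omega^{-1}m\le k,\qquad \E\, e^\top\Omega^{-1}e\le4\Delta^2 .
\end{equation}

The $d_i$ are independent, and $\Gamma=\sum_id_id_i^\top$ has mean $\Sigma/4$. We use the matrix Chernoff inequality (Tropp, 2012). It states that a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\varrho$, with mean $\mu I$, dominates $\mu I/2$ with probability at least $1-ke^{-\mu/(8\varrho)}$. Apply it to $\Omega^{-1/2}(\Gamma+\lambda I/4)\Omega^{-1/2}$, splitting the deterministic term into small pieces. Here $\mu=1/4$ and $\varrho=ka^2/\lambda$. With probability at least $1-k/n^2$, we obtain $\Gamma+\lambda I/4\succeq\Omega/8$. On this event,
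\[
\Gamma_{jj}\ge(\Sigma_{jj}-\lambda)/8\ge1/32,\qquad \|v\|_*^2\le8v^\top\Omega^{-1}v .
\]

On the same event, apply Lemma~\ref{lem:shift} conditionally on everything except $\sigma$, with $t=\eps/\sqrt k$. The first two terms in its bound both equal $\eps$, and $\sqrt{k\lambda}\le8\eps^2/\sqrt k$. Taking expectations and using \eqref{eq:me} gives
\[
\E f(|S|+r)\le\E f(|S''|)+C(\eps+\Delta).
\]

To compare $S''$ with $S'$, symmetrize the $\xi'_i$ for $i\in\mathcal I$ instead, and take $e=S'_{\mathcal I^c}-S_{\mathcal I^c}$. Now $\Omega'$ plays the role of $\Omega$, we have $\Cov(m+e)\preceq\Cov(S')$, and $\|m\|_*\le\|m+e\|_*+\|e\|_*$. The same argument gives $\E f(|S''|)\le\E f(|S'|-r)+C(\eps+\Delta)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:efron}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $v\in\R^k$, let $Q(v)=g_c\{h_1(v_1\vee0),\dots,h_k(v_k\vee0)\}$. This function is nonincreasing, so $f=\mathbf 1\{Q\le s\}$ belongs to $\mathcal F$. On $\mathcal E$, Proposition~\ref{prop:comp} gives
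\begin{align*}
\widetilde G_c(s)&\le\E f(|S|+r)+\eta\le\E^*f(|S^*|-r)+C(\eps+\Delta)+\eta\\
&\le\widetilde G_c^*(s)+C(\eps+\Delta)+2\eta .
\end{align*}
The reverse inequality follows in the same way. This proves \eqref{eq:unif}. Denote its right side by $\gamma$.

Next suppose that $g_c$ is strict, and take $f=\mathbf 1\{Q<s\}$. If $g_c(p)=s$, then $f(|T|)=0$ and $f(|T|+a)=1$. Proposition~\ref{prop:comp}, with $S'=S$ and $r+a$ in place of $r$, shows that
\[
\PP\{g_c(p)=s\}\le\E f(|S|+r+a)-\E f(|S|-r-a)+2\eta\le C(\eps+\eta).
\]
Thus the largest atom $\pi_0$ of the law of $g_c(p)$ is at most $C(\eps+\eta)$.

The last step is standard. Given the data, $B\widetilde p_c^B$ is binomial with success probability $\widetilde G^*_c\{g_c(p)\}$. Hence
\[
\PP(\widetilde p_c^B\le\alpha)=\PP[\widetilde G^*_c\{g_c(p)\}<U],
\]
where $U$ is the $(\lfloor B\alpha\rfloor+1)$th order statistic of $B$ independent uniform variables, independent of the data. We have $|\E U-\alpha|\le1/(B+1)$. For any $g_c$ and $x\in[0,1]$,
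\[
x-\pi_0\le\PP[\widetilde G_c\{g_c(p)\}<x]\le x .
\]
Therefore $\E U-\gamma-\eta-\pi_0\le\PP(\widetilde p_c^B\le\alpha)\le\E U+\gamma+\eta$, which proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:efron}]
Take $\xi_i=D_i/\sqrt n$, $\xi_i^*=(D_i^*-\bar D)/\sqrt n$ and $a=2b/\sqrt n$. By Bernstein's inequality, with probability $1-O(1/n)$, we have $\|S\|_\infty\le C\sqrt{\log n}$ and all sample variances are within $Cb(\log n/n)^{1/2}$ of one. On that event, the same statements hold under $\PP^*$ with larger constants. So we may take $r=Cb\log n/\sqrt n$, and then $\eps\to0$.

To check \eqref{eq:couple}, whiten the observations on the range of $\Sigma$. The resulting Euclidean norm dominates the norm in \eqref{eq:couple}. By Zhai (2018, Theorem~1.1), a sum of $N$ i.i.d.\ centered vectors in $\R^k$, each of norm at most $\beta$, is within $5\sqrt k\beta(1+\log N)$ of the Gaussian law with the same covariance, in quadratic Wasserstein distance. For $S_{\mathcal I}$ and $S^*_{\mathcal I}$ this bound is $O(M\sqrt{k/n}\log n)$, uniformly in $\mathcal I$.

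Let $\widehat\Sigma$ be the whitened sample covariance matrix. The distance between the two Gaussian laws is at most $\|\widehat\Sigma^{1/2}-I\|_F\le\|\widehat\Sigma-I\|_F$, whose mean is at most $M\sqrt{k/n}+k/n$. By Markov's inequality, (C1) and (C2) hold with $\Delta\to0$ and $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:logit}}\label{app:logit}

Constants in this appendix may depend on $K$. Reparametrize so that $X^\top X=nI$. By definition,
\begin{equation}\label{eq:orth}
\sum_iw_i(\theta_0)c_{ij}^2=1,\qquad \sum_iw_i(\theta_0)c_{ij}x_i=0 .
\end{equation}
In particular $b\ge2$. Let $w_0>0$ be the minimum of the logistic variance function on $[-K-1,K+1]$, and put
\[
a=b/\sqrt n,\qquad \rho=3w_0^{-1}(q+\log n)^{1/2},\qquad \delta=2\rho(Kq/n)^{1/2}\le Cq(\log n/n)^{1/2}.
\]
The theorem is trivial unless $\eps_n$ is small, so we may assume that $\delta\le1/2$ and $k\le n$.

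\emph{Step 1: deterministic bounds.} Suppose that $\|X(\theta_1-\theta_0)\|\le2\rho$. By \eqref{eq:design}, $|x_i^\top(\theta_1-\theta_0)|\le\delta$. The logarithm of the logistic variance function is $1$-Lipschitz. Hence $w_i(\theta_1)\ge w_0$, and the ratios $w_i(\theta_1)/w_i(\theta_0)$ and $V_j(\theta_1)/V_j(\theta_0)$ lie in $[e^{-\delta},e^\delta]$. Taylor's formula and \eqref{eq:orth} give
\begin{equation}\label{eq:taylor}
\Bigl|\sum_ic_{ij}\{\mu_i(\theta_1)-\mu_i(\theta_0)\}\Bigr|\le a\|X(\theta_1-\theta_0)\|^2\le4a\rho^2 .
\end{equation}

\emph{Step 2: the estimator.} Fix $\theta$ with $\|X(\theta-\theta_0)\|\le\rho$, and generate $Y$ under $\theta$. By Hoeffding's lemma, $\zeta=n^{-1/2}X^\top\{Y-\mu(\theta)\}$ satisfies $\E e^{v^\top\zeta}\le e^{\|v\|^2/8}$. Averaging over $v\sim N(0,2I_q)$ gives $\E e^{\|\zeta\|^2}\le2^{q/2}$. So $\|\zeta\|^2\le q+\log n$ with probability at least $1-1/n$.

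On this event, the log-likelihood at any $\theta_1$ with $\|X(\theta_1-\theta)\|=\rho$ exceeds its value at $\theta$ by at most $\rho\|\zeta\|-w_0\rho^2/2<0$. By concavity, $\widehat\theta$ exists and $\|X(\widehat\theta-\theta)\|\le\rho$.

\emph{Step 3: linearity.} Let $\xi_i^\theta=\{Y_i-\mu_i(\theta)\}(c_{i1},\dots,c_{ik})^\top$, with sum $S^\theta$. Then $\|\xi_i^\theta\|_\infty\le a$ and $\operatorname{Var}(S_j^\theta)\ge e^{-\delta}\ge1/2$. The likelihood equations give
\[
T_j\{V_j(\widehat\theta)/V_j(\theta_0)\}^{1/2}=S_j^\theta+\sum_ic_{ij}\{\mu_i(\theta)-\mu_i(\widehat\theta)\}.
\]
By \eqref{eq:taylor}, the last sum is at most $8a\rho^2$ in absolute value. Since $\sum_ic_{ij}^2\le1/w_0$, Hoeffding's inequality gives $\|S^\theta\|_\infty\le C\sqrt{\log n}$ with probability at least $1-1/n$. Thus $\|T-S^\theta\|_\infty\le C(a\rho^2+\delta\sqrt{\log n})$ with probability at least $1-2/n$. Under every such $\theta$, the vector $T$ is therefore $(a,r,2/n)$-linear with $r=Cbq\log n/\sqrt n$.

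\emph{Step 4: coupling.} Generate $Y_i$ under $\theta_0$ and under $\theta$ by thresholding the same uniform variable. The difference of the two responses has variance at most $|\mu_i(\theta)-\mu_i(\theta_0)|\le2\delta w_i(\theta_0)$. Hence $\Cov(S^{\theta_0}_{\mathcal I}-S^\theta_{\mathcal I})\preceq2\delta\Sigma$ for every $\mathcal I$, and \eqref{eq:couple} holds with $\Delta^2=2k\delta$.

Conditions (C1) and (C2) now hold with $\eta=2/n$ and $\mathcal E=\{\|X(\widehat\theta-\theta_0)\|\le\rho\}$. This event has probability at least $1-1/n$. Since $\eps+\Delta+\eta\le C\eps_n$, Theorem~\ref{thm:main} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first take $q=1$ and put $W=2\sqrt n(\bar Y-1/2)$. The aim is to construct a monotone rule equal to $|W|+o_P(1)$.

\emph{Step 1: the design.} Choose $L\to\infty$, with $L\le\log n$, so slowly that $\kappa=\lceil n^{1/3}L^3\rceil$ satisfies $3\kappa\le k$ for large $n$. Put $\gamma=L/\kappa$. Let $m\sim\sqrt n/L$ be an integer with $n-m$ even, and arrange the first $n-m$ subjects in pairs.

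For $0\le j\le\kappa$, let $o_j\in\R^n$ equal $(\sigma_{ij},-\sigma_{ij})$ on the $i$th pair and $1$ on the last $m$ subjects. For now, the $\sigma_{ij}$ are independent uniform signs, independent of $Y$. The features are
\[
o_j,\qquad o_j-\gamma o_0,\qquad o_j-o_0/L\qquad(1\le j\le\kappa).
\]
Any remaining columns are duplicates. For large $n$, each column has entries bounded by $2$ and equals $(v,-v)$ with $|v|\ge1/2$ on each pair. Hence $b\le C$ for every choice of signs.

Define
\[
U_j=o_j^\top(Y-\bar Y\mathbf 1),\qquad \widehat U_j=U_j(1-W^2/n)^{-1/2},\qquad z_j=2\widehat U_j/\sqrt n .
\]
Since $4\bar Y(1-\bar Y)=1-W^2/n$, the score statistics are positive multiples of $z_j$, $z_j-\gamma z_0$ and $z_j-z_0/L$. The multipliers depend only on the design.

Given $Y$, the variables $U_0,\dots,U_\kappa$ are i.i.d. Each is the sum of $\sum_{i>n-m}(Y_i-\bar Y)=O_P(n^{1/4})$ and of one random sign for every discordant pair. There are $n/4+O_P(\sqrt n)$ such pairs. By the Berry--Esseen theorem, the conditional distribution function of $z_j$ is uniformly within $O_P(n^{-1/2})$ of a normal one with mean $O_P(n^{-1/4})$ and variance $1+O_P(n^{-1/2})$.

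\emph{Step 2: reading the lattice offset.} Let $\psi(v)$ be the distance from $v$ to $\frac12\mathbb Z$. This function is even and $1$-Lipschitz, so $|v|-\psi(v)$ is a nondecreasing function of $|v|$. Therefore
\[
Q_1=\frac2{\gamma\sqrt n}\min_{1\le j\le\kappa}\bigl\{|\widehat U_j|-\psi(\widehat U_j)+|\widehat U_j-\gamma\widehat U_0|\bigr\}
\]
is nondecreasing in the absolute score statistics.

Each $U_j$ belongs to $\mathbb Z-m\bar Y$, and $m\bar Y=m/2+mW/(2\sqrt n)$. By Hoeffding's inequality, $\max_j|\widehat U_j-U_j|=O_P\{(\log n/n)^{1/2}\}$. Hence, uniformly in $j$,
\begin{equation}\label{eq:offset}
\psi(\widehat U_j)=\{|W|+o_P(1)\}/(2L).
\end{equation}

Next, $|z_j|+|z_j-\gamma z_0|\ge\gamma|z_0|$, with equality when $z_j$ lies between $0$ and $\gamma z_0$. Given $Y$ and $o_0$, these events are independent for $1\le j\le\kappa$. With probability tending to one, each has conditional probability at least $\gamma|z_0|/3-Cn^{-1/2}$. We have $\kappa\gamma=L\to\infty$ and $\kappa=o(\sqrt n)$, and $z_0$ is asymptotically standard normal. So at least one of the events occurs with probability tending to one. It follows that
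\begin{equation}\label{eq:q1}
Q_1=|z_0|-\frac{\kappa}{L^2\sqrt n}\{|W|+o_P(1)\}.
\end{equation}

\emph{Step 3: cancelling $|z_0|$.} The proportion
\[
N=\frac1\kappa\sum_{j=1}^\kappa\mathbf 1\{|z_j|\ge1,\ |z_j-z_0/L|\ge1\}
\]
is also nondecreasing in the absolute score statistics. Condition on $Y$ and $o_0$, and note that $|z_0|\le L$ with probability tending to one. Step~1, Chebyshev's inequality and $n^{-1/4}=o(\kappa^{-1/2})$ give
\[
N=\Phi(-1)+\Phi(-1-|z_0|/L)+O_P(\kappa^{-1/2}).
\]
There is a nondecreasing Lipschitz function $\chi$ on $\R$ with $\chi\{\Phi(-1)+\Phi(-1-v)\}=-v$ for $v\in[0,1]$. Then
\[
Q_2=L\chi(N)=-|z_0|+O_P(L\kappa^{-1/2}).
\]
The statistic $g=-L^2\sqrt n\,(Q_1+Q_2)/\kappa$ is a nondecreasing function of the $p$-values. By \eqref{eq:q1} and $L^3\sqrt n\,\kappa^{-3/2}\le L^{-3/2}$, it equals $|W|+o_P(1)$. By Fubini's theorem, applied to $\min\{1,|g-|W||\}$, this remains true for some deterministic choice of the signs.

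\emph{Step 4: strata and smoothness.} For general $q$, carry out this construction in each stratum, with $\lfloor k/q\rfloor$ features that vanish outside the stratum. Then $b\le C\sqrt q$. Let $W$ now be the vector of the $q$ standardized stratum means, and let $g_1,\dots,g_q$ be the corresponding rules. The rule $g=\{\sum_l(g_l\vee0)^2\}^{1/2}$ is nondecreasing and equals $\|W\|+o_P(1)$.

The set $\mathcal P$ of attainable $p$-value vectors is finite. For $u\in\R^k$, let
\[
\bar g(u)=\max\{g(v):v\in\mathcal P,\ v\le u\},
\]
with value $\min_{\mathcal P}g$ if the set is empty. Average $\bar g(u+\zeta)$ over a smooth density for $\zeta$ supported in $[0,\tau]^k$. The result is smooth and nondecreasing, and for small $\tau$ it agrees with $g$ on $\mathcal P$. Adding $(nk)^{-1}\sum_ju_j$ gives a smooth strict $g_c$ with $g_c(p)=\|W\|+o_P(1)$.

\emph{Step 5: conclusion.} For any sequence $\theta=O(n^{-1/2})$, the law of $Y$ is contiguous to its law at $\theta=0$. So $g_c(p)=\|W\|+o_P(1)$ still holds, and $W-\E_\theta W$ converges in law to $N(0,I_q)$. By a subsequence argument, for every $M$,
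\begin{equation}\label{eq:local}
\sup_{\|\theta\|\le M/\sqrt n}\ \sup_s\bigl|\PP_\theta\{g_c(p)\le s\}-\PP(\|\E_\theta W+Z_2\|\le s)\bigr|\to0 .
\end{equation}

We have $\widehat\theta=O_P(n^{-1/2})$, and the bootstrap mean of $W^*$ is $W$. Also $\widetilde p_c^B=\widetilde G_c^*\{g_c(p)\}+O_P(B^{-1/2})$. The limit in (i) now follows from \eqref{eq:local} and the continuous mapping theorem.

The event in that limit is $\|Z_2\|^2+2Z_1^\top Z_2\le0$. It implies $Z_1^\top Z_2\le0$, so the limit is at most $1/2$. The variable $\|Z_2\|^2+2Z_1^\top Z_2$ has mean $q$ and variance $6q$. By Chebyshev's inequality, the limit has mean at most $6/q$. Markov's inequality and the portmanteau theorem complete the proof of (i).

For (ii), \eqref{eq:local} shows that $\widetilde G_c$ has different limits at $\theta=0$ and along $\theta_n$. An estimator that converges to the first limit at $\theta=0$ converges to the same limit along $\theta_n$, by contiguity. It is therefore inconsistent along $\theta_n$. \qed

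\medskip
\emph{One-sided tests.} Take $q=1$, $L=\log n$ and the two features $o_1$ and $-o_1$, with $p_j=\Phi(-T_j)$. The quantities $\widehat U_1-\psi(\widehat U_1)$ and $-\widehat U_1$ are nondecreasing functions of $T_1$ and $T_2$, respectively. Their sum, multiplied by $-2L$, is thus a nondecreasing function of $(p_1,p_2)$. By \eqref{eq:offset} it equals $|W|+o_P(1)$, so Steps~4 and~5 apply unchanged.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.}, 296:625--635.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50:2514--2544.

Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference}, 113:385--402.

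Bobkov, S. G., Chistyakov, G. P., and G\"otze, F. (2019). R\'enyi divergence and the central limit theorem. \emph{Ann. Probab.}, 47:270--323.

Bobkov, S. G. and G\"otze, F. (2024). Central limit theorem for R\'enyi divergence of infinite order. arXiv:2402.02259.

Bobkov, S. G. and Marsiglietti, A. (2019). Local limit theorems for smoothed Bernoulli and other convolutions. arXiv:1901.02984.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389.

Cattaneo, M. D., Masini, R. P., and Underwood, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45:2309--2352.

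Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. \emph{J. Econometrics}, 133:443--477.

Ling, Z. (2026). The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.}, 115:393--402.

Robins, J. M., van der Vaart, A., and Ventura, V. (2000). Asymptotic distribution of $P$ values in composite null models. \emph{J. Amer. Statist. Assoc.}, 95:1143--1156.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.

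Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika}, 107:791--808.

Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. \emph{Proc. Natl. Acad. Sci. USA}, 116:1195--1200.

Xie, M., Singh, K., and Strawderman, W. E. (2011). Confidence distributions and a unifying framework for meta-analysis. \emph{J. Amer. Statist. Assoc.}, 106:320--333.

Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

Yu, X., Zhang, L., Srinivasan, A., Xie, M., and Xue, L. (2024). A unified combination framework for dependent tests with applications to microbiome association studies. arXiv:2404.09353.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170:821--845.

Zhilova, M. (2026). Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.

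\endgroup
\end{document}
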